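# A sharp effective-rank threshold for calibrating kernel change-point monitors under serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boniece, Horváth and Trapani (2026) monitor a dependent time series with weighted two-sample $U$-statistics. They leave open how complex the kernel may be relative to the size $m$ of the historical sample. We answer this for their full-scan detector with positive semidefinite or negative-type kernels. Let $\beta$ be the weight exponent. Suppose that the kernel-induced process satisfies moment and approximability conditions of order $p>\max\{4,2/(1-\beta)\}$ with uniform constants, and that $2(1-\beta)-4/p\neq1$. Then the null law of the maximal detector can be estimated consistently, uniformly over models of long-run effective rank at most $r_m$, if and only if
$$r_m=o(m^\kappa),\qquad \kappa=\min\{1,\ 2(1-\beta)-4/p\}.$$
Consistency is measured in Lévy distance at the scale of the statistic's fluctuations. Below the threshold, the eigenvalues of one block kernel matrix and a scalar drift estimate suffice, and no eigenvalue gaps are needed. When $\kappa<1$ and $r_m\gg m^\kappa$, there are alternatives that the open-ended detector finds with probability tending to one if it is given the true critical value. Against them, every uniformly valid critical value computed from the historical sample has asymptotic power at most the nominal level.

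## 1 Introduction

In the monitoring framework of Chu, Stinchcombe and White (1996), a stable historical sample serves as the baseline for later observations. Under serial dependence it must also supply the critical value. For kernel methods this is demanding, because the null law involves the long-run covariance of an infinite-dimensional process.

Boniece, Horváth and Trapani (2026), henceforth BHT, develop such a method for time series in metric spaces. Their weights, which build on Kutta and Dörnemann (2025), give shorter delay bounds as an exponent $\beta$ approaches one. For a fixed kernel and a fixed null model, they derive the limit law of the detector. They then estimate it from $o(m^{1/3})$ leading eigenpairs of the kernel matrix, under eigenvalue separation conditions. Their experiments reach well beyond a fixed model: at $m=500$ they report empirical effective ranks as large as 473. Their conclusion asks for a better understanding of the tradeoff between this complexity and $m$.

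We determine the tradeoff for the full-scan detector with positive semidefinite or negative-type kernels, under uniform versions of the BHT moment and dependence conditions. With $\kappa$ as in the abstract, and excluding the boundary value stated there, the Gaussian-chaos approximation and a feasible calibration are valid up to effective rank $o(m^\kappa)$. No estimator of the null law is uniformly consistent beyond that range. The BHT condition $p>2/(1-\beta)$ says exactly that $\kappa>0$.

The threshold has two sources. Serial dependence adds a drift to the statistic, and this drift can be learned only to accuracy $m^{-1/2}$. That gives the limit $m$. In addition, the weights magnify short windows, so the maximum can be decided by an event too rare to have appeared in the historical sample. That gives the limit $m^{2(1-\beta)-4/p}$. Boundedness does not remove the second effect. For bounded kernels, geometric dependence and $\beta\ge1/2$, the critical exponent is $2(1-\beta)$, which equals $0.1$ at the default $\beta=0.95$ of BHT.

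The lower bounds are worst-case statements about critical values for this detector. They do not contradict the fixed-model theorems of BHT, and they do not apply to other detectors, such as those of Bastian and Kutta (2025) or Zhang, Kutta and Shao (2026).

Several ideas come from earlier work. Quadratic statistics in growing dimension are studied for independent data by Chen and Qin (2010), Wang and Xu (2022) and Huang et al. (2023). Wang and Shao (2020) handle the dependence-induced drift by trimming, in a fixed-sample test. Leucht and Neumann (2013) calibrate degenerate statistics for a fixed kernel and dependent model. Our calibration combines blocking with the zero-diagonal matrices of Koltchinskii and Giné (2000) and the spectral simulation of Gretton et al. (2009). The rare-event argument is in the spirit of Bahadur and Savage (1956), and the role of outliers under Hölder weights is known from Račkauskas and Suquet (2004). The main new tool is a maximal inequality for dependent degenerate $U$-statistics whose leading term is the Hilbert–Schmidt norm of the long-run covariance (Lemma A.3).

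Section 2 gives the setting, Section 3 the null theory, Section 4 the calibration and Section 5 the lower bounds. Proofs are in the supplementary material.

**Notation.** For a Hilbert-valued random variable, $\|Z\|_p=(\mathsf E\|Z\|^p)^{1/p}$. Operator, Hilbert–Schmidt and trace norms carry the subscripts op, HS and tr. In sums, $(y,z]$ denotes a set of integers. Unless stated otherwise, positive constants $C$ depend only on the fixed parameters of Section 2.

## 2 Setting and monitoring statistics

Let $X_1,X_2,\ldots$ take values in a separable metric space $\mathcal X$, with $X_1,\ldots,X_m$ forming the historical sample. Under $H_0$ the sequence is stationary. Under $H_A$ its marginal law changes at some time after $m$. For a symmetric kernel $h$ and disjoint intervals $I,J$, put
$$\mathcal U(I,J)=\frac{2\sum_{i\in I,j\in J}h(X_i,X_j)}{|I||J|}-\frac{\sum_{i\ne j\in I}h(X_i,X_j)}{|I|(|I|-1)}-\frac{\sum_{i\ne j\in J}h(X_i,X_j)}{|J|(|J|-1)}.$$
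Fix $\beta\in(0,1)$. With $z=m+k$, the full-scan detector of BHT can be written as
$$\mathcal D_m(k)=\max_{m\le y\le z-2}w\Big(\frac ym,\frac zm\Big)\frac{y(z-y)}{z}\big|\mathcal U((0,y],(y,z])\big|,\qquad w(y,z)=\frac{\{(z-y)/z\}^{1-\beta}}{\log^{2-\beta}(e+z-1)}.$$
Fix a horizon $T\in(0,\infty]$. A critical value $c$ produces an alarm exactly when
$$\mathcal T_m:=\sup_{2\le k\le Tm}\mathcal D_m(k)>c.$$
As $T$ varies, the null laws of $\mathcal T_m$ determine the run-length distribution.

### 2.1 Assumptions

**Assumption 2.1.** There are a measurable map $Y$ into a separable Hilbert space, with $\mathsf EY(X_0)=0$, and a function $h_1$ such that, for one choice of sign,
$$h(x,x')=\pm\langle Y(x),Y(x')\rangle+h_1(x)+h_1(x').$$

This covers positive semidefinite kernels and semimetrics of negative type with integrable feature maps. Write $Y_t=Y(X_t)$. Fix
$$p>\max\{4,2/(1-\beta)\},\qquad a>1,\qquad A\ge2.$$

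**Assumption 2.2.** Under $H_0$, $X_t$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$, where the $\varepsilon_t$ are i.i.d. Let $Y_0^{(k)}$ be obtained by replacing $\varepsilon_{-k},\varepsilon_{-k-1},\ldots$ with independent copies. Then
$$\|Y_0\|_p\le A\|Y_0\|_2,\qquad \vartheta(k):=\|Y_0-Y_0^{(k)}\|_p\le A\|Y_0\|_2\,k^{-a},\quad k\ge1.$$

*Remark 2.1.* The BHT conditions give $\sum_k\vartheta(k)^\eta<\infty$ for some $\eta<1$. Since $\vartheta(k)\le4\vartheta(j)$ for $j\le k$, each of their models satisfies Assumption 2.2 with $a=1/\eta$ and some $A$.

Let $\Sigma=\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0,Y_k)$, with eigenvalues $\mu_\ell$. Define
$$\sigma=\|\Sigma\|_{\rm HS},\qquad b=\operatorname{tr}\Sigma-\mathsf E\|Y_0\|^2,\qquad r_{\rm eff}=\big(\mathsf E\|Y_0\|^2\big)^2/\sigma^2 .$$
We call $r_{\rm eff}$ the long-run effective rank. For independent data it is the population version of the effective rank reported by BHT.

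For $r\ge1$, let $\mathcal P(r)$ be the class of models $P$, each consisting of a kernel and a null law, that satisfy both assumptions with $\sigma>0$ and $r_{\rm eff}\le r$. The kernel is known and the law is not. Throughout,
$$\chi=1-\beta-2/p>0,\qquad \chi\ne\tfrac12,\qquad \kappa=\min\{1,2\chi\}.$$

The fluctuations of the detector's limit have order $\sigma$. We therefore compare distribution functions by the Lévy distance at that scale:
$$L_\sigma(G,G')=\inf\{\epsilon>0:\ G(c-\epsilon\sigma)-\epsilon\le G'(c)\le G(c+\epsilon\sigma)+\epsilon\ \text{ for all }c\}.$$
For a fixed model, convergence in $L_\sigma$ is convergence at continuity points, the notion used by BHT.

Let $G_{m,P}$ be the distribution function of $\mathcal T_m$ under $P$. An estimator $\widehat G_m$ may depend on the kernel, the historical sample and independent randomization. It is *consistent over* $\mathcal P(r_m)$ if, for every $\epsilon>0$,
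$$\sup_{P\in\mathcal P(r_m)}P\{L_\sigma(\widehat G_m,G_{m,P})>\epsilon\}\to0.$$

## 3 Asymptotic theory

Let $W_1,W_2,\ldots$ be independent standard Brownian motions. Let $\mathcal S$ be the set of real pairs with $1\le y<z\le1+T$. For $\nu\in\ell^2$ and $v\in\mathbb R$, set
$$\zeta_\ell(y,z)=\sqrt{\frac{y(z-y)}z}\Big(\frac{W_\ell(y)}y-\frac{W_\ell(z)-W_\ell(y)}{z-y}\Big),$$
$$\Xi^\nu=w\sum_\ell\nu_\ell(\zeta_\ell^2-1),\qquad \Gamma(v,\nu)=\sup_{\mathcal S}|vw+\Xi^\nu|.$$
Then $\Gamma(b,\mu)$ is the BHT limit, written in the eigenbasis of $\Sigma$. Denote its distribution function by $G_P$, and put $w^*=\sup_{\mathcal S}w$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) Whatever the effective rank,*
$$\big\|\mathcal T_m-w^*|b|\big\|_{p/2}\le C\big(\sigma+m^{-\kappa/2}\,\mathsf E\|Y_0\|^2\big).$$

*(ii) If $r_m=o(m^\kappa)$, then $\sup_{P\in\mathcal P(r_m)}L_\sigma(G_{m,P},G_P)\to0$.*

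*Remark 3.1.* The drift $b$ vanishes for independent data. Under dependence it can exceed $\sigma$ by a factor of order $\sqrt{r_{\rm eff}}$. A calibration must still locate it to within $o(\sigma)$.

## 4 Implementation and spectral estimation

Choose $K=K_m$ and let $n=\lfloor m/(2K)\rfloor$. Cut the historical sample into blocks $I_j=((j-1)n,jn]$ for $j\le2K$, and put $J_j=I_{2j-1}\cup I_{2j}$. Let $s_i=1$ on odd-numbered blocks and $s_i=-1$ on even-numbered blocks. Define a $K\times K$ matrix and a scalar by
$$\widehat H_{jl}=\frac{\mathbf 1\{j\ne l\}}{2nK}\sum_{i\in J_j}\sum_{i'\in J_l}s_is_{i'}h(X_i,X_{i'}),\qquad \widehat b=-\frac{n}{2K}\sum_{j=1}^K\mathcal U(I_{2j-1},I_{2j}).$$
Let $\widehat\mu$ list all eigenvalues of $\widehat H$, including the negative ones, and let $\widehat\sigma=\|\widehat H\|_{\rm HS}$. Let $\widehat G_m$ be the conditional distribution function of $\Gamma(\widehat b,\widehat\mu)$ given the data. It can be computed by simulation.

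**Theorem 4.1.** *Suppose $r_m=o(m^\kappa)$, $K_m\to\infty$ and $K_mr_m=o(m)$. Then $\widehat G_m$ is consistent over $\mathcal P(r_m)$, and $\widehat\sigma/\sigma\to1$ in probability, uniformly over this class.*

A suitable $K_m$ always exists. If $\kappa<1$, any $K_m\to\infty$ with $K_m\le m^{1-\kappa}$ works, so $r_m$ need not be known.

**Corollary 4.1.** *Under the same conditions, let $\widehat c$ be the $(1-\alpha)$-quantile of $\widehat G_m$. For every $\epsilon>0$,*
$$\limsup_m\sup_{\mathcal P(r_m)}P\{\mathcal T_m>\widehat c+\epsilon\widehat\sigma\}\le\alpha\le\liminf_m\inf_{\mathcal P(r_m)}P\{\mathcal T_m>\widehat c-\epsilon\widehat\sigma\}.$$

## 5 Lower bounds

The range in Theorem 4.1 cannot be enlarged by any method.

**Theorem 5.1.** *If $\limsup_m r_m/m^\kappa>0$, no estimator is consistent over $\mathcal P(r_m)$. This remains true when the class is restricted to the energy kernel $h(x,x')=\|x-x'\|$ on $\ell^2$ and to 1-dependent sequences.*

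A conservative critical value avoids estimating the null law, but it can lose nearly all power. Put $\rho_T=T(1+T)^{-1-1/T}$ and $\rho_\infty=1$.

**Theorem 5.2.** *Let $h$ be the energy kernel on $\ell^2$, let $\alpha\in(0,1)$, and suppose $r_m/m^{2\chi}\to\infty$. There are i.i.d. null models $P_{0,m}\in\mathcal P(r_m)$, and alternatives $Q_m$ with the same historical law and independent observations, such that:*

*(i) If $c_m$ is the $(1-\alpha)$-quantile of $\mathcal T_m$ under $P_{0,m}$, then $Q_m\{\mathcal T_m>c_m\}\to1$.*

*(ii) If a possibly randomized function $\widehat c$ of the historical sample satisfies $\limsup_m\sup_{\mathcal P(r_m)}P\{\mathcal T_m>\widehat c\}\le\alpha$, then*
$$\limsup_mQ_m\{\mathcal T_m>\widehat c\}\le\alpha/\rho_T.$$

For open-ended monitoring, the bound in (ii) is $\alpha$, the power of a test that ignores the data.

We turn to bounded kernels. Fix $\varrho\in(0,1)$. Define $\mathcal P_\infty(r)$ like $\mathcal P(r)$, with the inequalities of Assumption 2.2 replaced by
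$$\|Y_0\|\le A\|Y_0\|_2\ \text{ a.s.},\qquad \|Y_0-Y_0^{(k)}\|_2\le A\|Y_0\|_2\,\varrho^{k-1}.$$

**Corollary 5.1.** *(i) For $\beta<1/2$, a consistent estimator over $\mathcal P_\infty(r_m)$ exists if and only if $r_m=o(m)$.*

*(ii) For $\beta\ge1/2$, one exists if $r_m\le m^{2(1-\beta)-\epsilon}$ for some $\epsilon>0$. If $r_m/m^{2(1-\beta)}\to\infty$, none exists, and the conclusions of Theorem 5.2 hold over $\mathcal P_\infty(r_m)$ for the Gaussian kernel $e^{-\|x-x'\|^2/2}$.*

*Remark 5.1.* For fixed changes with location of order $m$, the BHT delay bound is $m^s\log m$, where $s=(1-\beta)/(2-\beta)$. The critical exponent in Corollary 5.1(ii) equals $2s/(1-s)$. Tuning this detector for nearly logarithmic delay therefore confines uniform calibration to nearly constant effective rank.

## 6 Conclusion

For the full-scan detector, the moment order and the weight exponent determine how much kernel complexity a historical sample can support. The decay exponent $a>1$ does not affect the threshold. We have not treated the boundary $\chi=1/2$, indefinite kernels or other window schemes. For bounded kernels with $\beta\ge1/2$, we identify the critical exponent but not the subpolynomial factor.

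# Supplementary material

## A Preliminary lemmas

In Appendices A–C we rescale $h$ so that $\mathsf E\|Y_0\|^2=1$, which gives $\sigma^2=1/r_{\rm eff}$. We take the plus sign in Assumption 2.1, since replacing $h$ by $-h$ changes neither $\mathcal T_m$ nor $\widehat G_m$. The function $h_1$ cancels from $\mathcal U$ and $\widehat H$. Unless stated otherwise, $q=p/2>2$.

Write
$$\mathcal F_I=\sigma(\varepsilon_t:t\in I),\quad S_I=\sum_{t\in I}Y_t,\quad B_I=\mathsf E[S_I\mid\mathcal F_I],\quad \Omega_n=\operatorname{Cov}(B_{(0,n]}).$$
The $B_I$ on disjoint intervals are independent. By Jensen's inequality, for $t>c$,
$$\|Y_t-\mathsf E[Y_t\mid\mathcal F_{(c,t]}]\|_p\le A(t-c)^{-a},\qquad \|\mathsf E[Y_t\mid\mathcal F_{(-\infty,c]}]\|_p\le A(t-c)^{-a}.\tag{A.1}$$

Hence $\Theta_t=\sum_{k\ge1}\mathsf E[Y_{t+k}\mid\mathcal F_{(-\infty,t]}]$ satisfies $\|\Theta_t\|_p\le C$. As in Gordin (1969), $D_t=Y_t+\Theta_t-\Theta_{t-1}$ is a stationary martingale difference sequence with covariance $\Sigma$. The same decomposition applies in $L^q$ to $\|Y_t\|^2-1$. Summing (A.1), and using the Burkholder and Doob inequalities, we get
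$$\|S_I-B_I\|_p\le C,\qquad \Big\|\max_{k\le n}\|S_{(0,k]}\|\Big\|_p+\Big\|\sum_{t=1}^n(\|Y_t\|^2-1)\Big\|_q\le C\sqrt n.\tag{A.2}$$
Since $\|B_{(0,n]}-\sum_{t=1}^nD_t\|_2\le C$, we also have
$$\|\Omega_n\|_{\rm HS}\le2n\sigma+C,\qquad \|\Omega_n-n\Sigma\|_{\rm tr}\le C\sqrt n,\qquad \sigma+|b|\le C.\tag{A.3}$$

Fix $\gamma\in(1/p,1/4)$ and put $\psi(n)=\sqrt{n\sigma}+n^\gamma$.

**Lemma A.1.** *For a positive Hilbert–Schmidt operator $Q$, let $|x|_Q=\langle x,Qx\rangle^{1/2}$. Let $S'$ be an independent copy of $S$. Then*
$$\big\||S_I|_Q\big\|_p\le C\|Q\|_{\rm HS}^{1/2}\psi(|I|),\qquad \|\langle S_I,S'_J\rangle\|_p\le C\psi(|I|)\psi(|J|).$$
*By Jensen's inequality, each sum may be replaced by a conditional expectation given some of its own innovations.*

*Proof.* For i.i.d. $\xi,\xi'\ge0$ we have $\xi+\xi'\le\max(\xi,\xi')+\sqrt{\xi\xi'}$. Interpolating between $L^2$ and $L^p$ gives
$$\|\xi+\xi'\|_p\le2^{1/p}\|\xi\|_p+\|\xi\|_{p/2}\le2^\gamma\|\xi\|_p+C\|\xi\|_2.$$
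Write $B_{(0,2n]}=B_{(0,n]}+B_{(n,2n]}+e_n$, where $\|e_n\|_p\le C$ by (A.2). Then
$$\big\||B_{(0,2n]}|_Q\big\|_p\le2^\gamma\big\||B_{(0,n]}|_Q\big\|_p+C\operatorname{tr}(Q\Omega_n)^{1/2}+\big\||e_n|_Q\big\|_p.\tag{A.4}$$
By (A.3), the last two terms are at most $C\|Q\|_{\rm HS}^{1/2}(\sqrt{n\sigma}+1)$. Iteration and (A.2) prove the first claim for dyadic lengths. Binary expansion extends it to all lengths, because $\sum_{2^j\le n}\psi(2^j)\le C\psi(n)$.

Next apply (A.4) conditionally on $S'_J$, with $Q=S'_J\otimes S'_J$, and take $L^p$ norms. For $x_n=\|\langle B_{(0,n]},S'_J\rangle\|_p$ this gives
$$x_{2n}\le2^\gamma x_n+C\big\||S'_J|_{\Omega_n}\big\|_p+\|\langle e_n,S'_J\rangle\|_p\le2^\gamma x_n+C(\sqrt{n\sigma}+1)\psi(|J|).$$
The last step uses the first claim with $Q=\Omega_n$ and, conditionally, with $Q=e_n\otimes e_n$. The same conditioning bounds $x_1$ and $\|\langle S_I-B_I,S'_J\rangle\|_p$ by $C\psi(|J|)$. Iteration and binary expansion finish the proof. ∎

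The next proof uses a dyadic decomposition in the spirit of Peligrad and Utev (2005).

**Lemma A.2.** *If $N$ is a power of two, then*
$$\big\|\|S_{(0,N]}\|^2-N\operatorname{tr}\Sigma\big\|_q\le C(N\sigma+\sqrt N).$$

*Proof.* By (A.2) and (A.3), it suffices to bound the centered $L^q$ norm of $\|B_{(0,N]}\|^2$. For $I=(0,2n]$, let $B_-$ and $B_+$ correspond to its two halves. Then
$$\|B_I\|^2=\|B_-\|^2+\|B_+\|^2+\Delta_I,\qquad \Delta_I=2\langle B_-,B_+\rangle+2\langle B_-+B_+,e_n\rangle+\|e_n\|^2.$$

To bound the middle term of $\Delta_I$, let $k=\lceil\sqrt n\rceil$ and $J=(n-k,n+k]$. Put $e'=B_J-B_{(n-k,n]}-B_{(n,n+k]}$, so that $\|e'\|_p\le C$. By causality,
$$e_n-e'=\sum_{t=n+1}^{n+k}\big(\mathsf E[Y_t|\mathcal F_I]-\mathsf E[Y_t|\mathcal F_J]\big)+\sum_{t=n+k+1}^{2n}\big(\mathsf E[Y_t|\mathcal F_I]-\mathsf E[Y_t|\mathcal F_{(n,2n]}]\big).$$
Thus $\|e_n-e'\|_p\le Ck^{1-a}$ by (A.1).

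By (A.2), $B_-+B_+$ is within $C\sqrt k$ in $L^p$ of $B_{(0,n-k]}+B_{(n+k,2n]}$, and the latter sum is independent of $e'$. Lemma A.1 and Hölder's inequality now give, for some fixed $\epsilon>0$,
$$\|\Delta_I\|_q\le C\{\psi(n)^2+\sqrt n\,k^{1-a}+\sqrt k+\psi(n)\}\le C(n\sigma+n^{1/2-\epsilon}).$$

Expand $\|B_{(0,N]}\|^2$ down the dyadic tree. At each level the terms $\Delta_I$ are i.i.d., and so are the leaves. By the Marcinkiewicz–Zygmund inequality, the centered norm is at most
$$C\sqrt N+C\sum_{2^j\le N}\sqrt{N/2^j}\,\big(2^j\sigma+2^{j(1/2-\epsilon)}\big)\le C(N\sigma+\sqrt N).\qquad∎$$

For a symmetric random array $(h_{ij})$ and a number $b$, put
$$R(I)=\sum_{i\ne j\in I}h_{ij},\qquad V(I)=R(I)-|I|b,\qquad u(I)=\frac{R(I)}{|I|-1}.$$
Consider the condition
$$\Big\|\max_{I\subset(c,c+n]}|V(I)|\Big\|_q\le sn+s'\sqrt n\quad\text{for all }c\ge0,\ n\ge1,\tag{M}$$
where the maximum is over intervals.

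**Lemma A.3.** *(i) For $h_{ij}=\langle Y_i,Y_j\rangle$, condition (M) holds with $s=C\sigma$ and $s'=C$. Moreover,*
$$\Big\|\max_{c-n\le y<c<z\le c+n'}|\langle S_{(y,c]},S_{(c,z]}\rangle|\Big\|_q\le C\{\psi(n)\psi(n')+\sqrt n\}.\tag{A.5}$$

*(ii) Let $h_{ij}$ be a function of $(\xi_i,\xi_j)$, where the $\xi_i$ are independent, and suppose it has conditional mean zero given either argument. For any $q>2$, condition (M) holds with $b=s'=0$ and $s=C_q\sup_{i\ne j}\|h_{ij}\|_q$.*

*Proof.* We first prove (A.5). For $t>c$, replace $Y_t$ by $\widetilde Y_t=\mathsf E[Y_t|\mathcal F_{(c,\infty)}]$. The sum $\sum_{t>c}\|Y_t-\widetilde Y_t\|$ is bounded in $L^p$, so by (A.2) the replacement costs at most $C\sqrt n$. The two sides of $c$ are now independent.

Split $(y,c]$ and $(c,z]$ into dyadic intervals aligned at $c$, using at most one of each length. By Lemma A.1, the maximum has $L^p$ norm at most
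$$C\sum_{2^j\le n}\sum_{2^l\le n'}(n/2^j)^{1/p}(n'/2^l)^{1/p}\psi(2^j)\psi(2^l)\le C\psi(n)\psi(n'),$$
since $\gamma>1/p$. This proves (A.5).

Let $\Psi(n)=C(n\sigma+\sqrt n)$. Lemma A.2 and (A.2) give $\|V(I)\|_q\le\Psi(|I|)$ for dyadic lengths. Inequality (A.5) bounds the maximal cross sum across the midpoint of an interval of length $2n$ by $\Psi(n)$. For adjacent intervals,
$$V(I\cup J)=V(I)+V(J)+2\sum_{i\in I,j\in J}h_{ij}.\tag{A.6}$$

We now bisect, as in Móricz (1976). Let $x_n$ be the supremum, over intervals of length $n$, of the $L^q$ norm of the maximum of $|V|$ over initial segments. By (A.6),
$$x_{2n}\le2^{1/q}x_n+3\Psi(n).$$
Since $q>2$, this yields $x_n\le C\Psi(n)$. Final segments are treated in the same way. The corresponding quantity $x'_n$ for all subintervals satisfies $x'_{2n}\le2^{1/q}x'_n+C\Psi(n)$. This proves (M) for dyadic $n$, and rounding up gives all $n$.

For (ii), let $s_0=\sup\|h_{ij}\|_q$. Two applications of Burkholder's inequality give, for disjoint $I$ and $J$,
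$$\|R(I)\|_q\le Cs_0|I|,\qquad \Big\|\sum_{I\times J}h_{ij}\Big\|_q\le Cs_0\sqrt{|I||J|}.$$
The dyadic splitting, now in $L^q$, and the bisection both apply with $\Psi(n)=Cs_0n$. ∎

For adjacent intervals $I,J$ of total length $z$, direct expansion gives
$$-\frac{|I||J|}{z}\,\mathcal U(I,J)=\frac{z-1}z\{u(I)+u(J)-u(I\cup J)\}.\tag{A.7}$$
For $(y,z)\in\mathcal S$, let $y_m=\lfloor my\rfloor$ and $z_m=\lfloor mz\rfloor$. Define
$$w_m=\frac{z_m-1}{z_m}w\Big(\frac{y_m}m,\frac{z_m}m\Big),\qquad \Xi_m=w_m\{u((0,y_m])+u((y_m,z_m])-u((0,z_m])-b\},$$
with both set to zero if $z_m-y_m<2$. By (A.7) and the Hölder continuity of $w$,
$$\mathcal T_m=\sup_{\mathcal S}|bw_m+\Xi_m|,\qquad \sup_{\mathcal S}|w_m-w|\le Cm^{\beta-1}\le Cm^{-\kappa/2}.\tag{A.8}$$
Let $\mathcal S_\delta=\{(y,z)\in\mathcal S:z-y\ge\delta,\ z\le1/\delta\}$.

**Lemma A.4.** *Suppose (M) holds with $q>\max\{2,1/(1-\beta)\}$ and $|b|\le s'$. If $s'>0$, suppose also that $q=p/2$. Then*
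$$\Big\|\sup_{\mathcal S}|\Xi_m|\Big\|_q\le C(s+s'm^{-\kappa/2}).$$
*For $m\ge1/\delta$, the supremum over $\mathcal S\setminus\mathcal S_\delta$ has $L^q$ norm at most $\omega(\delta)s+Cs'm^{-\kappa/2}$, where $\omega(\delta)\to0$ as $\delta\to0$. Here $C$ and $\omega$ may depend on $q$.*

*Proof.* Take dyadic $n\le2N$, and cover the relevant intervals by $O(N/n)$ windows of length $2n$. Condition (M) gives
$$\Big\|\max_{I\subset(0,N],\ n/2<|I|\le n}|u(I)-b|\Big\|_q\le C(N/n)^{1/q}(s+s'n^{-1/2}),\qquad n\ge2.$$
For $j\ge1$, let $N=2^jm$ and consider $z_m\in[N/2,N)$. There,
$$w_m\le Cj^{\beta-2}\{(z_m-y_m)/N\}^{1-\beta}.$$
The intervals $(0,y_m]$ and $(0,z_m]$ involve $O(j)$ dyadic scales, all at least $m$. Their contribution is at most $Cj^{\beta-2+1/q}(s+s'm^{-1/2})$. The intervals $(y_m,z_m]$ contribute at most
$$Cj^{\beta-2}\sum_{n\le2N,\ n\text{ dyadic}}(n/N)^{1-\beta-1/q}(s+s'n^{-1/2})\le Cj^{\beta-2}(s+s'm^{-\kappa/2}).$$
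This is where $\chi\ne1/2$ is used. Both bounds are summable in $j$.

For $z>1/\delta$, only the tails of these series remain. For $z-y<\delta$, the terms containing $s$ gain a factor $C\delta^{1-\beta-1/q}$. ∎

**Lemma A.5.** *Suppose that $\sum_\ell(\nu^{(m)}_\ell)^k$ has a finite limit for each integer $k\ge2$. Then $\Xi^{\nu^{(m)}}$ converges weakly in $\ell^\infty(\mathcal S)$ to a tight limit, whose law depends only on these limits.*

*Proof.* For real intervals, put $V^\nu(I)=\sum_\ell\nu_\ell\{W_\ell(I)^2-|I|\}$, where $W_\ell(I)$ is the increment over $I$. Then
$$\|V^\nu(I)-V^\nu(J)\|_2\le C\|\nu\|_{\ell^2}\{(|I|+|J|)\,|I\triangle J|\}^{1/2}.$$
All moments are comparable on the second Gaussian chaos. Kolmogorov's criterion therefore gives a uniform modulus of continuity on compact sets. By scaling, it also gives (M) for all real $n>0$, with $s=C\|\nu\|_{\ell^2}$ and $s'=0$.

The process $\Xi^\nu$ is built from $V^\nu(I)/|I|$ in the same way that $\Xi_m$ is built from $u(I)-b$. The proof of Lemma A.4 thus controls it outside $\mathcal S_\delta$, and tightness follows.

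A finite linear combination of values of $V^\nu$ has $k$th cumulant $c_k\sum_\ell\nu_\ell^k$ for $k\ge2$. The coefficients $c_k$ do not depend on $\nu$ and satisfy $|c_k|\le C^kk!$, with $C$ depending on the combination. The method of moments identifies the limit. ∎

## B Proofs for Section 3

*Proof of Theorem 3.1.* Part (i) follows from (A.8) and Lemmas A.3 and A.4.

For (ii), take any sequence $P_m\in\mathcal P(r_m)$, so that $m^{-\kappa/2}=o(\sigma)$. Pass to a subsequence along which $\sum_\ell(\mu_\ell/\sigma)^k$ converges for all $k\ge2$. By Lemma A.5, $\Xi^{\mu/\sigma}$ converges to some $\Xi$. We show that $\Xi_m/\sigma$ has the same limit. By Lemma A.4, it suffices to work on $\mathcal S_\delta$. It is therefore enough to compare $V(mI)/(m\sigma)$ with $V^{\mu/\sigma}(I)$ for intervals $I$ in a fixed bounded range. Constants below may depend on that range.

*Equicontinuity.* Take a grid of mesh $\lceil\eta m\rceil$. Moving an endpoint to a neighboring grid point changes $V$ by terms of the form in (A.6). Apply Lemma A.3(i) at each of the $O(1/\eta)$ grid points. After division by $m\sigma$, the largest change has $L^q$ norm at most $C\eta^{1/2-1/q}+o(1)$. This proves asymptotic equicontinuity.

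*Finite-dimensional laws.* Fix a linear combination over intervals with rational endpoints. Let $K$ be a common multiple of their denominators, let $n=\lfloor m/K\rfloor$, and put
$$Z_j=B_{((j-1)n,jn]}/\sqrt{n\sigma}.$$
These vectors are centered and i.i.d. Since $n\sigma^2\to\infty$, (A.2), (A.3) and Lemmas A.1 and A.3 give, for large $m$,
$$\|\operatorname{Cov}(Z_1)-\Sigma/\sigma\|_{\rm tr}=o(1),\qquad \|\langle Z_1,Z_2\rangle\|_4\le C,\qquad \operatorname{Var}\|Z_1\|^2\le C.\tag{B.1}$$

For fixed $K$, replacing each block sum by its $B$ version changes a squared norm by $O_P(\sqrt m)=o_P(m\sigma)$. Up to $o_P(1)$, the linear combination therefore equals
$$K^{-1}\sum_{j\ne l}c_{jl}\langle Z_j,Z_l\rangle+K^{-1}\sum_jc_{jj}\big(\|Z_j\|^2-\mathsf E\|Z_j\|^2\big).$$
There are $O(K)$ indices, and the coefficients are symmetric and bounded independently of $K$. The second sum is $O(K^{-1/2})$ in $L^2$.

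In the first sum, replace the $Z_j$ one at a time by independent Gaussian vectors $\widetilde Z_j$ with the same covariance, as in Rotar (1979). For fixed $x$, we have $\mathsf E\langle\widetilde Z_j,x\rangle^4\le3\mathsf E\langle Z_j,x\rangle^4$. So the fourth-moment bound in (B.1) holds for mixed pairs too.

At each step the sum is affine in the vector being replaced, and its linear part is $O(K^{-1/2})$ in $L^4$. The first two conditional moments agree. By Taylor's formula, the characteristic function changes by $O(K^{-3/2})$ per step, and by $O(K^{-1/2})$ in total.

Restoring the centered Gaussian diagonal costs another $O(K^{-1/2})$. The result is the same linear combination of values of $V^\nu$, where $\nu$ is the spectrum of $\operatorname{Cov}(Z_1)$. By (B.1), its power sums have the same limits as those of $\mu/\sigma$. Letting $m\to\infty$ and then $K\to\infty$ proves $\Xi_m/\sigma\Rightarrow\Xi$.

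Finally, the maps $x\mapsto\sup_{\mathcal S}|bw/\sigma+x|$ are 1-Lipschitz, however large $b/\sigma$ may be. Weak convergence to a tight limit is uniform over functions bounded by one with Lipschitz constant one (van der Vaart and Wellner, 1996, Section 1.12). Together with (A.8), this gives $L_\sigma(G_{m,P_m},G_{P_m})\to0$. Every subsequence has a further subsequence of this kind, which proves (ii). ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* Take any $P_m\in\mathcal P(r_m)$. The conditions on $K$ give $n\sigma^2\to\infty$. Put
$$Z_j=(B_{I_{2j-1}}-B_{I_{2j}})/\sqrt{2n\sigma}.$$
These vectors are centered and i.i.d., and they satisfy (B.1).

By (A.7) and (A.2),
$$-\frac n2\,\mathcal U(I_{2j-1},I_{2j})=\sigma\|Z_j\|^2-1+O_{L^2}(n^{-1/2}).$$
Averaging and using (A.3) and (B.1), we obtain
$$\|\widehat b-b\|_2\le C(\sigma K^{-1/2}+n^{-1/2})=o(\sigma).\tag{C.1}$$

Let $H_{jl}=K^{-1}\langle Z_j,Z_l\rangle\mathbf 1\{j\ne l\}$. By (A.2),
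$$\mathsf E\|\widehat H/\sigma-H\|_{\rm HS}^2\le C/(n\sigma^2)\to0.$$
Let $(\nu_\ell,v_\ell)$ be the eigenpairs of $\operatorname{Cov}(Z_1)$. We claim that
$$\operatorname{tr}H^k-\sum_\ell\nu_\ell^k\to0\quad\text{in probability, for each }k\ge2.\tag{C.2}$$
For $k=2$, the trace has mean $(1-1/K)\sum\nu_\ell^2$ and variance $O(1/K)$, by (B.1).

For $k\ge3$, fix $\eta\in(0,1)$. Write $H=H_1+H_2$, where $H_1$ uses the coordinates with $\nu_\ell>\eta$. There are $O(\eta^{-2})$ of them. The identity
$$\nu_\ell\langle Z_1,v_\ell\rangle=\mathsf E[\langle Z_1,Z_2\rangle\langle Z_2,v_\ell\rangle\mid Z_1]$$
gives $\|\langle Z_1,v_\ell\rangle\|_4\le C\nu_\ell^{-1/2}$. Hence the entries of $KH_1$ and $KH_2$ are bounded in $L^4$ by a constant $C_\eta$.

Restoring the diagonal of $H_1$ changes it by $o_P(1)$ in Hilbert–Schmidt norm. The resulting matrix has the same nonzero eigenvalues as the sample second-moment matrix of the retained coordinates. Chebyshev's inequality gives
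$$\operatorname{tr}H_1^k=\sum_{\nu_\ell>\eta}\nu_\ell^k+o_P(1).$$
In $\operatorname{tr}H_2^4$, only $O(K^3)$ tuples have a repeated index. Therefore
$$\mathsf E\|H_2\|_{\rm op}^4\le\mathsf E\operatorname{tr}H_2^4\le\sum_{\nu_\ell\le\eta}\nu_\ell^4+C_\eta/K\le C\eta^2+o(1).$$
Also $\mathsf E\|H_i\|_{\rm HS}^2\le C$, and
$$|\operatorname{tr}H^k-\operatorname{tr}H_1^k|\le C_k\|H_2\|_{\rm op}(\|H_1\|_{\rm HS}+\|H_2\|_{\rm HS})^{k-1}.$$
Since $\sum_{\nu_\ell\le\eta}\nu_\ell^k\le C\eta$, letting $\eta\to0$ proves (C.2).

Thus, for every $k\ge2$, the $k$th power sums of $\widehat\mu/\sigma$ and $\mu/\sigma$ differ by $o_P(1)$. The case $k=2$ gives $\widehat\sigma/\sigma\to1$. Pass to a subsequence as in Appendix B, and then to a further one on which these differences and $(\widehat b-b)/\sigma$ tend to zero almost surely. By Lemma A.5, $\Xi^{\widehat\mu/\sigma}$ converges conditionally to $\Xi$. The Lipschitz argument ending Appendix B completes the proof. ∎

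*Proof of Corollary 4.1.* Let $c(v)$ be the $v$-quantile of $G_{m,P}$, and let $\eta>0$ be small. By Theorem 4.1, with probability tending to one uniformly over the class,
$$\widehat c+\epsilon\widehat\sigma\ge c(1-\alpha-\eta),\qquad \widehat c-\epsilon\widehat\sigma<c(1-\alpha+\eta).$$
These quantiles are deterministic. The two rejection probabilities are therefore at most $\alpha+\eta+o(1)$ and at least $\alpha-\eta-o(1)$, respectively. Let $\eta\to0$. ∎

## D Proofs for Section 5

Let $h(x,x')=f(\|x-x'\|^2)$, where $f(v)=\sqrt v$ or $f(v)=e^{-v/2}$. Both kernels have a feature map $\varphi$ satisfying
$$\|\varphi(x)-\varphi(x')\|^2=2|h(x,x')-f(0)|.$$
Assumption 2.1 holds with $Y=\varphi-\mathsf E\varphi(X_0)$. Let $\mathbf e_0,\mathbf e_1,\ldots$ be the standard basis of $\ell^2$.

**The independent model $P_0$.** Let $X_t=\xi_t$ be i.i.d. and uniform on the cube $\{\pm d^{-1/2}\}^d$ in the span of $\mathbf e_1,\ldots,\mathbf e_d$, where $d=d_m\to\infty$. Then $h(\xi_1,\xi_2)=f(2-2U)$, where $U$ is an average of $d$ independent signs. The law of $U$ is unchanged by conditioning on either argument, so $h-\mathsf Eh$ is degenerate.

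For both kernels, $f$ is monotone and $|f(2-2U)-f(2)|\asymp|U|$. Khintchine's inequality gives an upper bound, and correlation with $U$ a lower bound, in
$$\|h(\xi_1,\xi_2)-\mathsf Eh\|_q\asymp d^{-1/2},\qquad q\ge2\text{ fixed}.$$
The value of $\|Y\|^2$ is constant on the cube and tends to $|f(2)-f(0)|>0$. Hence $\sigma(P_0)\asymp d^{-1/2}$ and $r_{\rm eff}\asymp d$. Lemmas A.3(ii) and A.4 give
$$\|\mathcal T_m\|_q\le C_qd^{-1/2}\quad\text{under }P_0,\text{ for every finite }q.\tag{D.1}$$

**The model $P_1$ with rare pairs.** Fix $\lambda>0$. Let $\eta_t$ be i.i.d. Bernoulli variables with mean $\pi=\lambda/m$, independent of $(\xi_t)$. Put $x_*=L\mathbf e_0$ and
$$X_t=\begin{cases}x_*,&\eta_t=1\text{ or }\eta_{t-1}=1,\\ \xi_t,&\text{otherwise}.\end{cases}$$
This sequence is stationary and 1-dependent. Let $\bar\varphi=\mathsf E\varphi(\xi_1)$ and
$$\Lambda=\|\varphi(x_*)-\bar\varphi\|^2=|2f(L^2+1)-f(0)-\mathsf Eh(\xi_1,\xi_2)|.$$

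For the energy kernel, choose $L$ so that $\Lambda=\frac14\pi^{-2/p}$. Since $\pi\Lambda\to0$, we have $\|Y_0\|_2\to2^{1/4}$. The rare pairs add at most $(2\pi)^{1/p}\Lambda^{1/2}+o(1)<1$ to $\|Y_0\|_p$. The same quantity bounds $\vartheta(1)$, and $\vartheta(k)=0$ for $k\ge2$. Thus Assumption 2.2 holds for large $m$.

For the Gaussian kernel, take $L=1$. Then $\Lambda$, and $\|Y(x)\|^2$ at every point of the support, tend to $1-e^{-1}$. The inequalities defining $\mathcal P_\infty$ hold for large $m$. In this case read $1/p=0$ and $\chi=1-\beta$ in (D.3) below.

The two terms in
$$\varphi(X_t)-\bar\varphi=(\varphi(\xi_t)-\bar\varphi)\mathbf 1\{X_t\ne x_*\}+(\varphi(x_*)-\bar\varphi)\mathbf 1\{X_t=x_*\}$$
are uncorrelated at all lags. So $\Sigma(P_1)$ is $(1-\pi)^2\Sigma(P_0)$ plus a positive operator with trace at most $C\pi\Lambda$. Consequently,
$$(1-\pi)^2\sigma(P_0)\le\sigma(P_1)\le\sigma(P_0)+C\pi\Lambda.\tag{D.2}$$
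Both models therefore have effective rank at most $r_m$ if $d\le c_0r_m$, for a small constant $c_0$.

Fix a finite $T'\le T$. Let $E$ be the event that $\eta_t=0$ for $0\le t\le m$, and that $\eta_t=1$ for some $t$ with $m<t<m+\lfloor T'm\rfloor$. Then $E$ is independent of $(\xi_t)$, and
$$P_1(E)\to e^{-\lambda}(1-e^{-\lambda T'}).$$
On $E$, the historical sample is $\xi_1,\ldots,\xi_m$.

Let $t$ be the first index after $m$ with $\eta_t=1$, and take $y=t-1$ and $z=t+1$. The left window contains only cube points, and the right window contains two copies of $x_*$. Since $t$ is independent of $(\xi_i)$, we have $|\mathcal U((0,y],(y,z])|=\Lambda+o_P(1)$. The weight at this pair is of order $m^{\beta-1}$. Hence, for some $c_1>0$ depending on $T'$ but not on $\lambda$,
$$P_1\big(E\cap\{\mathcal T_m\le x_m\}\big)\to0,\qquad x_m=c_1\lambda^{-2/p}m^{-\chi}.\tag{D.3}$$

*Proof of Theorem 5.1.* Pass to a subsequence on which $r_m/m^\kappa$ is bounded below, and take $d\asymp m^\kappa$ with $d\le c_0r_m$. Constants may now depend on this lower bound.

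It suffices to find two models in the class with the following properties:

- The total variation distance between their historical laws stays below one.
- The $L_{\bar\sigma}$ distance between their laws of $\mathcal T_m$ stays above zero, where $\bar\sigma$ is the larger of their two scales.

A consistent estimator would distinguish the historical laws with both errors tending to zero, which is impossible.

Suppose first that $\kappa=2\chi<1$. Use $P_0$ and $P_1$. Their historical samples can be coupled to agree with probability $e^{-\lambda}+o(1)$, and (D.2) gives $\bar\sigma\asymp m^{-\chi}$. For $\lambda\le1$, (D.3) and (D.1) with $q=p$ give
$$P_1\{\mathcal T_m>x_m\}\ge c_2\lambda-o(1),\qquad P_0\{\mathcal T_m>x_m/2\}\le C\lambda^2,$$
where $c_2>0$ and $C$ do not depend on $\lambda$. Fix $\lambda$ so small that $C\lambda^2<c_2\lambda/2$. Since $x_m\asymp\bar\sigma$, the two laws are separated.

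Now suppose that $\kappa=1$. Let $X_t=\xi_{t-\eta_t}$, where the $\eta_t$ are i.i.d. Bernoulli with mean $\pi\in[1/4,1/3]$, independent of $(\xi_t)$. This sequence is 1-dependent, has the same marginal law as $P_0$, and satisfies Assumption 2.2. Consecutive observations use the same $\xi$ with probability $\pi(1-\pi)$. Therefore
$$\Sigma=\{1+2\pi(1-\pi)\}\Sigma(P_0),\qquad b=2\pi(1-\pi)\,\mathsf E\|Y_0\|^2.$$
The model lies in $\mathcal P(r_m)$, and $\sigma\asymp m^{-1/2}$. By Theorem 3.1(i), $\|\mathcal T_m-w^*b\|_{p/2}\le Cm^{-1/2}$ uniformly in $\pi$.

Compare $\pi=1/4$ with $\pi=1/4+\lambda/\sqrt m$. The drifts differ by order $\lambda/\sqrt m$, so a sufficiently large fixed $\lambda$ separates the laws of $\mathcal T_m$. By data processing, the Kullback–Leibler divergence between the historical laws is at most $C\lambda^2$. By the Bretagnolle–Huber inequality, their total variation distance is at most $1-\frac12e^{-C\lambda^2}$. ∎

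*Proof of Theorem 5.2.* Take $P_{0,m}=P_0$ with $d=\lfloor c_0r_m\rfloor$, so that $d^{-1/2}=o(m^{-\chi})$. Under $Q_m$, let $X_t=\xi_t$ for $t\le m+1$, and let $X_t=\xi_t+\delta\mathbf e_0$ afterwards. Put
$$\theta=\mathsf Ef(2-2U+\delta^2)-\mathsf Ef(2-2U).$$
By continuity, we can choose $\delta\in(0,1]$ so that
$$d^{-1/2}\ll m|\theta|\ll m^{-\chi}.$$

Let $g_i=\mathbf 1\{i\le m+1\}$. For $i\ne j$,
$$h(X_i,X_j)=\mathsf Ef(2-2U)+\theta(g_i+g_j-2g_ig_j)+h_{ij},$$
where $(h_{ij})$ is degenerate and $\|h_{ij}\|_q\le C_qd^{-1/2}$. By Lemmas A.3(ii) and A.4, this array contributes $O_P(d^{-1/2})$ to the detector, uniformly in time.

For the array $(g_ig_j)$, we have $0\le u(I)\le m+1$. By (A.7), the deterministic part of $h$ therefore contributes at most $Cm|\theta|$. At $y=m+1$ and $z=m+\lfloor m\min(T,1)\rfloor$, its value of $\mathcal U$ is $2\theta$, so it contributes at least a constant multiple of $m|\theta|$. Thus $\mathcal T_m\asymp m|\theta|$ with $Q_m$-probability tending to one. Since $c_m=O(d^{-1/2})$ by (D.1), part (i) follows.

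The historical laws under $Q_m$ and $P_0$ agree, and $m|\theta|=o(x_m)$. Hence
$$Q_m\{\mathcal T_m>\widehat c\}\le P_0\{\widehat c<x_m\}+o(1).$$
On the other hand, (D.3) and the independence of $E$ from $(\xi_t)$ give
$$\alpha+o(1)\ge P_1\{\mathcal T_m>\widehat c\}\ge e^{-\lambda}(1-e^{-\lambda T'})P_0\{\widehat c<x_m\}-o(1).$$
The supremum of $e^{-\lambda}(1-e^{-\lambda T'})$ over $\lambda>0$ and finite $T'\le T$ is $\rho_T$. As $Q_m$ depends on neither parameter, part (ii) follows. ∎

*Proof of Corollary 5.1.* Interpolation between $L^2$ and $L^\infty$ shows that, for every finite $p$, the class $\mathcal P_\infty(r)$ lies in $\mathcal P(r)$ with $a=2$ and a larger constant $A$. Taking $p$ large in Theorem 4.1 proves both existence claims.

For the Gaussian kernel, the sequences $X_t=\xi_{t-\eta_t}$ belong to $\mathcal P_\infty$. The case $\kappa=1$ of the proof of Theorem 5.1 therefore gives necessity in (i).

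For (ii), use the Gaussian versions of $P_0$ and $P_1$, with $d=\lfloor c_0r_m\rfloor$. The proof of Theorem 5.2 applies with $\chi=1-\beta$. By (D.2), $\bar\sigma=o(x_m)$. Relations (D.1) and (D.3) then separate the two laws of $\mathcal T_m$, while the historical samples agree with probability $e^{-\lambda}+o(1)$. So no consistent estimator exists. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bastian, P. and Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Boniece, B. C., Horváth, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

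Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188.

Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. K. (2009). A fast, consistent kernel two-sample test. *NeurIPS* 22.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *COLT*.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6.

Kutta, T. and Dörnemann, N. (2025). Monitoring time series with short detection delay. *Electron. J. Stat.* 19.

Leucht, A. and Neumann, M. H. (2013). Dependent wild bootstrap for degenerate U- and V-statistics. *J. Multivariate Anal.* 117.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* 35.

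Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33.

Račkauskas, A. and Suquet, C. (2004). Necessary and sufficient condition for the functional central limit theorem in Hölder spaces. *J. Theoret. Probab.* 17.

Rotar, V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109.

Zhang, Y., Kutta, T. and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
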